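# How Many Misses in a Row? Optimal Reactivity in Group-Conditional Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-conditional online conformal prediction guarantees that each of $k$ intersecting groups is miscovered at long-run rate $\alpha$. This guarantee allows a group's errors to arrive in long bursts. Bharti, Pal, Teneggi and Sulam (2026) therefore evaluate their algorithm, POGO, by its *reactivity*: the longest run of consecutive misses within any group. We ask how small this quantity can be made on every data stream without giving up group coverage. The answer is

$$(1+o(1))\Big(k+\tfrac k2\log_{1/\alpha}k\Big)$$

as $k\to\infty$, uniformly over $0<\alpha\le 1/2$, and it is exactly $k$ when $\alpha$ is small enough. The best horizon-free bound we know from earlier work is exponential in $k$, and POGO's runs can grow as $\sqrt T$ over $T$ rounds. Our upper bound comes from a deterministic, learning-rate-free algorithm with finite-time guarantees on coverage and quantile loss. Our lower bound applies however slowly coverage converges.

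## 1 Introduction

Prediction intervals are often consulted one after another, as patients arrive or markets open. The timing of their errors then matters. Fifty misses scattered among a thousand patients may be acceptable, while fifty consecutive misses for one demographic group amount to an outage.

Online conformal prediction (OCP) controls the fraction of misses on arbitrary data streams (Gibbs and Candès, 2021). Group-conditional OCP (G-OCP) controls it within each of $k$ intersecting groups (Bastani et al., 2022; Ramalingam et al., 2025). Bharti et al. (2026) introduced POGO, a G-OCP algorithm without a learning rate. They compare methods on coverage, interval length, and the longest miscoverage run within a group. The last comparison is empirical.

For one group with bounded scores, short runs are easy to obtain by playing the largest radius after every miss. With intersecting groups, this interferes with coverage. A sample that must be covered for the sake of one group also counts toward every other group containing it. Another group may consist entirely of such samples, and its miscoverage rate is then zero instead of $\alpha$. We determine how far runs can be shortened before this conflict becomes unavoidable.

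**Contributions.**

1. We give an algorithm, POOL, whose runs never exceed $(1+o(1))(k+\frac k2\log_{1/\alpha}k)$. For fixed $k$ it has POGO's coverage rate, and its quantile loss is nearly that of the best linear radius (Theorem 4.1).
2. We prove that this run length is optimal, including the leading constant (Theorem 4.2). In particular, with $k$ groups, every deterministic G-OCP algorithm misses some group $k$ times in a row on some stream, however small $\alpha$ is.
3. For moderate horizons, we show that a one-line change to POGO shortens its worst-case runs from order at least $\sqrt{\alpha T}$ to about $\log_{1/\alpha}(kT)$, at the same coverage rate (Section 3).

### 1.1 Related Work

**Online conformal prediction.** The longest error sequence is reported as a diagnostic by Angelopoulos et al. (2023) and by Liu, Dobriban and Orabona (2026). Feldman et al. (2022) control the long-run *average* of a miscoverage counter on a single stream. Bhatnagar et al. (2023) bound regret on every time interval. Gui et al. (2026) and M. Liu (2026) study the cost of enforcing marginal coverage constraints. These works do not address the longest run under intersecting groups.

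**Group-conditional coverage.** Suppose each group's miss count always stays within $B$ of its target. Then runs have length at most $2B/(1-\alpha)$. For GCACI (Ramalingam et al., 2025; see also Angelopoulos et al., 2025) and POGO, the stated bounds on $B$ grow with the horizon. N-GCACI (Lyu and Cheung, 2026) has $B=O(2^k)$, which gives the best horizon-free run bound known to us. We know of no earlier lower bound on runs.

**Tools from other areas.** Our lower bound reduces to geometrically increasing sequences of subset sums. For ratio 2, Goemans bounded their length by $O(k\log k)$ (see Radzik, 1998). Goldmann showed this is tight, using a Fourier construction based on Håstad (1994); see Goemans et al. (2017). Hadzhi-Manich (2023) records the asymptotic value $\frac k2\log_2k$ as known. Lemma B.5 adapts the Fourier idea to all ratios. The reduction and the matching online algorithm, which must control $k$ runs at once, are our contributions.

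We also use three established ideas. These are the gambler who lets winnings ride on a run (Li, 1980), betting with switching costs (Zhang et al., 2022), and invariants on the fullest cups in a cup game (Kuszmaul and Westover, 2021). We prove the versions we need.

## 2 Problem Setting

Fix $k\ge1$ and $0<\alpha\le1/2$. At time $t$, the algorithm sees a membership vector $\mathbf c_t\in\{0,1\}^k$ and chooses a radius $\tau_t\in\mathbb R$. It outputs $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$, which is empty if $\tau_t<0$. It then observes the score $S_t=|Y_t-\hat Y_t|$. We assume $S_t\in[0,1]$ and treat unknown scales in Section 4.3. The stream is otherwise arbitrary.

Let $e_t=\mathbf 1\{S_t>\tau_t\}$ indicate a miss. Checking both values of $e_t$ gives

$$(e_t-p)\,\tau_t\le(e_t-p)\,S_t\qquad\text{for all }p\in[0,1].\tag{1}$$

The quantile loss is $l(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$, so $l(\tau_t,S_t)=(e_t-\alpha)(S_t-\tau_t)$.

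**Group-conditional OCP.** Define

$$T_j=\sum_{t\le T}c_{t,j},\qquad \mathbf E_T=\sum_{t\le T}(e_t-\alpha)\mathbf c_t,\qquad \mathsf{MisCov}_T(j)=|E_{T,j}|/T_j.$$

The objective, which penalizes both overcoverage and undercoverage, is

$$\mathsf{MisCov}_T(j)\to0\quad\text{for every }j\text{ with }T_j/\ln T\to\infty.\tag{OCP-G}$$

This is the range of groups for which POGO is guaranteed to converge. Since (OCP-G) ignores groups that are frequent only along a subsequence, we also require

$$\|\mathbf E_T\|_\infty=o(T).\tag{OCP-0}$$

Call an algorithm *valid* if it satisfies both conditions on every stream. POGO and N-GCACI are valid. Our lower bound uses only (OCP-0), which GCACI also satisfies. Note that (OCP-0) holds whenever $\mathsf{MisCov}_T(j)\to0$ for all groups with $T_j\to\infty$.

**Reactivity.** The current run of group $j$ starts at $r_{0,j}=0$ and evolves as

$$r_{t,j}=\begin{cases}r_{t-1,j},&c_{t,j}=0,\\ e_t\,(r_{t-1,j}+1),&c_{t,j}=1.\end{cases}$$

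The metric of Bharti et al. is $\mathsf{Run}_T=\max_{t\le T,\,j}r_{t,j}$. Let $L^*(k,\alpha)$ be the least $L$ for which some valid deterministic algorithm has $\mathsf{Run}_T\le L$ for all $T$ on all streams.

## 3 Logarithmic Runs via a Bonus

POGO gives each group wealth $W_{0,j}=1/k$. If group $j$ has had $m$ misses in $n$ samples before time $t$, it sets

$$\lambda_{t,j}=\frac{m+1/2}{n+1},\qquad \theta_{t,j}=W_{t-1,j}\frac{\lambda_{t,j}-\alpha}{\alpha(1-\alpha)}.$$

It plays $\tau_t=\langle\boldsymbol\theta_t,\mathbf c_t\rangle$ and updates $W_{t,j}=W_{t-1,j}+(e_t-\alpha)c_{t,j}\theta_{t,j}$.

Bharti et al. (2026, Appendix A.1) prove the following for every sequence of miss indicators. The wealths are nonnegative, and $W_{T,j}\le\bar W$ implies

$$|E_{T,j}|\le U+\sqrt{2\alpha(1-\alpha)T_jU},\qquad U=\ln(k\bar W)+\tfrac12\ln(\pi(T+1)).\tag{2}$$

Coverage therefore follows from keeping the wealth small. After a long stable period, however, $\lambda_{t,j}$ moves slowly.

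**Proposition 3.1.** *Let $k=1$, $c_t=1$ and $\alpha n\ge11$. If $S_t=0$ for $t\le n$ and $S_t=1$ afterwards, then POGO misses the first $\lfloor\sqrt{\alpha n}\rfloor$ samples after time $n$.*

A bonus that grows geometrically along each run removes this delay.

**Proposition 3.2.**

*(a) Run POGO with the radius*

$$\tau_t=\langle\boldsymbol\theta_t,\mathbf c_t\rangle+\frac1k\sum_jc_{t,j}\,\alpha^{-r_{t-1,j}}.$$

*Then (2) holds with $\bar W=T+1$, and $\mathsf{Run}_T\le1+\log_{1/\alpha}(k(T+1))$.*

*(b) Suppose a deterministic algorithm guarantees $|E_{T,j}|\le\kappa\sqrt{T_j}$ for all $j$ at horizon $T$. Then on some stream, $R=\mathsf{Run}_T$ satisfies either $R\ge k-1$ or $\alpha^{R+2}T\le12(\kappa+1)^2(R+1)$.*

Thus, for fixed $\alpha$ and $\log_{1/\alpha}T\le k\le T^{o(1)}$, the bonus is asymptotically optimal among deterministic algorithms with POGO's coverage rate. Its run bound still diverges with $T$.

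## 4 Optimal Reactivity via Pooled Reserves

To keep runs bounded, we will *force* a cover on some rounds by playing $\tau_t=1$. Such a round changes the total wealth by $-\alpha\langle\boldsymbol\theta_t,\mathbf c_t\rangle$. This may be a large gain, which would break the coverage argument. We therefore keep a second account, the *reserve*, that loses at least as much on a forced round. We then bound wealth and reserve together.

A group accumulates reserve only in the directions spanned by the membership vectors of its current run. Each new direction must be paid for. If the groups split this payment evenly, each share could shrink by a factor $k$ for each of $k$ directions. Instead, groups draw on shared balances, and the total loss from sharing is only a factor $2^k$.

### 4.1 The POOL Algorithm

For $\varepsilon\in(0,1/4]$, put

$$\delta=\varepsilon\alpha,\qquad a=\frac1{\alpha+2\delta},\qquad M=\frac5{\varepsilon^2},\qquad \Gamma=\alpha k^{3/2},\qquad K=4(1+\Gamma).$$

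Note that $a\ge4/3$. Our default is $\varepsilon=1/(4+4\ln k)$, which does not depend on the stream or the horizon.

**Bettors.** Let $Q_{t,j}=\sum_{s\le t}|e_s-\alpha|c_{s,j}$ and $W_{t,j}(\eta)=\exp(\eta E_{t,j}-K\eta^2Q_{t,j})$. With $\eta$ uniform on $[-\frac1{2K},\frac1{2K}]$, replace POGO's bettors by

$$W_{t,j}=\tfrac1k\,\mathbb E[W_{t,j}(\eta)],\qquad \theta_{t+1,j}=\tfrac1k\,\mathbb E[\eta\,W_{t,j}(\eta)].\tag{3}$$

**Reserve.** A state $\Sigma$ gives each group $j$ a subspace $V_j\subseteq\mathbb R^k$ and a *mass* $x_j>0$. It also partitions the groups into *pools*. Each pool $P$ has a *balance* $y_P>0$, and $P(j)$ denotes the pool of $j$. A group is *fresh* if $V_j=\{0\}$, $x_j=1$, and it is alone in a pool of balance 1. Define

$$\mu_j=\frac{x_j}{\delta\,y_{P(j)}},\qquad f_j=\min\{1,\mu_j\},\qquad H(\Sigma,\boldsymbol\theta)=\alpha\sum_jf_j\,N(V_j,\boldsymbol\theta).$$

Here $N(\{0\},\boldsymbol\theta)=0$. For other subspaces, $N(V,\boldsymbol\theta)=1+\sqrt k\,\|\Pi_V\boldsymbol\theta\|_2$, where $\Pi_V$ is the orthogonal projection onto $V$.

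**Transitions.** Given $\mathbf c$, split the groups that are present into

$$I=\{j:c_j=1,\ \mathbf c\in V_j\},\qquad O=\{j:c_j=1,\ \mathbf c\notin V_j\}.$$

The round is *forced* if $\sum_{j\in I}f_j\ge1$, and *free* otherwise.

The state $\Sigma^0$ after a cover is obtained as follows. Each $j\in I$ adds $x_j$ to its pool's balance. Then every group in $I\cup O$ leaves its pool and becomes fresh.

The state $\Sigma^1$ after a miss is defined only on free rounds:

- Each $j\in I$ withdraws $(a-1)x_j$ from its pool's balance, and its mass becomes $ax_j$.
- If $O\ne\emptyset$, a new pool opens with balance $\bar x/4$, where $\bar x=\sum_{j\in O}x_j$.
- Each $j\in O$ computes $\rho_j=\operatorname{dist}(\mathbf c,V_j)/\sqrt k\in(0,1]$. Its mass becomes $\rho_jx_j/M$ and its subspace becomes $V_j+\mathbb R\mathbf c$. It moves to the new pool if that pool's balance exceeds its own pool's current balance.

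Empty pools are discarded after either transition. Lemma B.2 shows that balances stay positive.

> **Algorithm 1: POOL**
>
> **Initialize:** every group is fresh, and $\boldsymbol\theta_1=\mathbf 0$.
>
> For $t=1,2,\dots$:
> 1. Observe $\mathbf c_t$.
> 2. If the round is forced, set $\tau_t=1$. Otherwise set $\tau_t=\langle\boldsymbol\theta_t,\mathbf c_t\rangle+H(\Sigma^1,\boldsymbol\theta_t)-H(\Sigma^0,\boldsymbol\theta_t)$.
> 3. Observe $e_t$, move to the state $\Sigma^{e_t}$, and compute $\boldsymbol\theta_{t+1}$ by (3).

**Theorem 4.1 (POOL guarantee).** *Let $U_T=24(1+\alpha k^{3/2})\ln(4kT(T+1))$. On every stream and for every $T\ge1$, Algorithm 1 satisfies the following.*

*(a) Reactivity:*

$$\mathsf{Run}_T\le L_\varepsilon:=k+k\log_a\big(10\sqrt k/\varepsilon^2\big).$$

*(b) Coverage: whenever $T_j>0$,*

$$\mathsf{MisCov}_T(j)\le\frac{U_T+\sqrt{2\alpha T_jU_T}}{T_j}.$$

*(c) Quantile loss: for every $\mathbf u\in\mathbb R^k$,*

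$$(1-\varepsilon)\sum_{t\le T}l(\tau_t,S_t)\le\sum_{t\le T}l(\langle\mathbf u,\mathbf c_t\rangle,S_t)+2\varepsilon\alpha T+1+\sum_j|u_j|\Big(U_T+\sqrt{2\alpha T_jU_T}\Big).$$

Part (c) limits what the short runs cost in the quality of the intervals.

### 4.2 Optimality and Comparisons

**Theorem 4.2 (Optimal reactivity).** *As $k\to\infty$, uniformly over $0<\alpha\le1/2$,*

$$L^*(k,\alpha)=\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big)\Big(k+\frac k2\log_{1/\alpha}k\Big).$$

*POOL with the default $\varepsilon$ attains this estimate. Moreover, $L^*(k,\alpha)\ge k$ for all $k$ and $\alpha$, with equality whenever $\alpha<\frac23(160\sqrt k)^{-k}$.*

The lower bound holds even if only one designated group must have short runs. Protecting all $k$ groups thus costs asymptotically no more than protecting one. The argument is pathwise, so it also applies to randomized algorithms when memberships may depend on past outcomes.

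**Table 1.** Run guarantees. The first three follow from the coverage bounds tabulated by Bharti et al. (2026), with learning rate $\eta$.

| Method | Learning-rate-free | Bound on $\mathsf{Run}_T$ |
|---|---|---|
| GCACI | no | $O(\sqrt{T(k+1/\eta)})$ |
| N-GCACI | no | $O(2^k(1+1/\eta))$ |
| POGO | yes | $O(\ln(kT)+\sqrt{\alpha T\ln(kT)})$ |
| POGO with bonus | yes | $1+\log_{1/\alpha}(k(T+1))$ |
| POOL | yes | $(1+o(1))(k+\frac k2\log_{1/\alpha}k)$ |

**Varying $T$.** The bonus has the better run bound until $T$ is roughly $k^{k/2}$, so it is the practical choice when $k$ is large. Switching algorithms at that time also removes the factor $k^{3/2}$ from the coverage bound.

**Corollary 4.3.** *Let $U'=\ln^{5/2}(2kT)$. A single deterministic algorithm satisfies $\mathsf{Run}_T\le L_\varepsilon$ and $|E_{T,j}|=O(U'+\sqrt{\alpha T_jU'})$ for all $T$ and $j$, with an absolute constant. It also satisfies $\mathsf{Run}_T\le1+\log_{1/\alpha}(k(T+1))$ for $T\le k^{k/2}$.*

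**The linear term in the loss.** Some linear term in Theorem 4.1(c) is unavoidable, although we do not claim that ours is the smallest. Take one group, i.i.d. uniform scores, and an algorithm with runs at most $L$. In a block of $L+1$ rounds, all scores exceed $1-\alpha/2$ with probability $(\alpha/2)^{L+1}$. Some radius in the block must then exceed $1-\alpha/2$. Conditionally on the past, any such radius has expected excess loss at least $\alpha^2/8$ over the radius $1-\alpha$. The expected regret is therefore at least $\lfloor T/(L+1)\rfloor(\alpha/2)^{L+1}\alpha^2/8$.

**Soft groups.** POGO also permits memberships in $[0,1]$. In that setting no horizon-free run bound exists, even with one all-inclusive group and one soft group. To see this, apply Lemma B.4 to $\mathbf u_i=(1,(\alpha/2)^{L-i})$ for $1\le i\le L$, with $L$ arbitrary.

### 4.3 Implementation Details

Storing each $\Pi_{V_j}$ gives a cost per round of $O(k^3)$ arithmetic operations and $k$ one-dimensional Gaussian integrals. The projections have rational entries, so the test $\mathbf c\in V_j$ can be made exactly.

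If no score bound is known, use a radius $D$ on forced rounds, starting from $D=1$. When a forced round is missed, double $D$ and skip all other updates. With $\bar S=\max\{1,S_1,\dots,S_T\}$, this happens at most $\lceil\log_2\bar S\rceil$ times. Runs and the errors $|E_{T,j}|$ increase by at most that number. On the other rounds, the potential in Appendix A.3 grows by at most $\bar S$, so the factor $T+1$ in $U_T$ becomes $(T+1)\bar S$. Parts (a) and (b) therefore extend to polynomially growing scores with logarithmic corrections.

### 4.4 Alternative Naive Approaches

One could take any G-OCP algorithm and force a cover whenever a run reaches $L$. For $L<L^*(k,\alpha)$ this destroys validity, however the other radii are chosen. With 50 groups, no cap below 50 is possible.

One could also run a deterministic marginal algorithm separately for each membership pattern. A group belongs to $2^{k-1}$ patterns. With constant scores, the stream can advance each copy until it is about to miss, and then present these patterns in succession. This produces a run of length $2^{k-1}$.

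## 5 Conclusion

Group coverage is compatible with miscoverage runs that stay bounded forever, and the best possible bound is asymptotically $k+\frac k2\log_{1/\alpha}k$. Our results concern worst-case streams, and we have not evaluated the algorithms empirically. Two questions remain open. One is the least quantile loss compatible with a given cap on runs. The other is whether randomization permits much shorter runs when the stream is fixed in advance.

## A Proofs

### A.1 Proof of Proposition 3.1

For $t\le n$, a miss requires $\tau_t<0$, that is, $\lambda_t<\alpha$. Hence at most $\alpha n+1/2$ misses occur by time $n$. This gives $\lambda_{n+s}\le\alpha+s/n$ for $s\ge1$. Also, $W_n\le1$ by (1).

A miss at time $t$ multiplies the wealth by $\lambda_t/\alpha$. Suppose $s\le\sqrt{\alpha n}$ and rounds $n+1,\dots,n+s-1$ were missed. Then

$$W_{n+s-1}\le\prod_{i<s}\Big(1+\frac i{\alpha n}\Big)\le\sqrt e,\qquad \tau_{n+s}\le\frac{2\sqrt e\,s}{\alpha n}\le\frac{2\sqrt e}{\sqrt{11}}<1.$$

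So round $n+s$ is missed too. ∎

### A.2 Proof of Proposition 3.2

(a) Let $\psi(0)=0$ and $\psi(r)=\alpha^{1-r}$ for $r\ge1$. When a group with current run $r$ is present, its value of $\psi$ changes by $(e_t-\alpha)\alpha^{-r}+\alpha\mathbf 1\{r=0\}$. The sum $\sum_j(W_{t,j}+\psi(r_{t,j})/k)$ starts at 1. By (1), it increases by at most $(e_t-\alpha)\tau_t+\alpha\le1$ per round. All its terms are nonnegative, so each is at most $T+1$ up to time $T$. Both claims follow.

(b) Set $S_t=1/2$ and put every sample in group 1. When the current run of group 1 is $i\le k-2$, also put the sample in group $i+2$. Suppose $R\le k-2$, and let $n_i$ count the rounds that start with run $i$. The $n_i$ are nonincreasing and $n_{R+1}=0$, so $n_0\ge T/(R+1)$.

Every miss at run $i$ is followed by a round at run $i+1$, unless it occurs at time $T$. For $i\le R$, the guarantee for group $i+2$ therefore gives $n_{i+1}\ge\alpha n_i-(\kappa+1)\sqrt{n_i}$. Consequently,

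$$\sqrt{n_{i+1}}\ge\sqrt{\alpha n_i}-(\kappa+1)/\sqrt\alpha.$$

Iterating yields $\alpha^{(R+2)/2}\sqrt{n_0}\le(\kappa+1)/(1-\sqrt\alpha)$. Square this and use $(1-\sqrt\alpha)^{-2}\le12$. ∎

### A.3 Proof of Theorem 4.1

**Reactivity.** Forced rounds are covered because $S_t\le1$, so the algorithm is well defined. Suppose group $j$ has current run $r$. It was fresh when this run began. Exactly $m=\dim V_j\le k$ rounds of the run had $j\in O$, and the other $r-m$ had $j\in I$.

Let $d_1,\dots,d_m$ be the distances $\operatorname{dist}(\mathbf c,V_j)$ on the rounds with $j\in O$. By Gram–Schmidt, $\prod_id_i^2$ is the Gram determinant of $m$ linearly independent integer vectors. It is therefore at least 1. Lemma B.3 now gives

$$2^k\ge x_j=a^{r-m}\prod_{i=1}^m\frac{d_i}{M\sqrt k}\ge a^{r-k}(M\sqrt k)^{-k}.$$

Hence $r\le k+k\log_a(2M\sqrt k)=L_\varepsilon$.

**A potential.** Let $\Sigma_t$ be the state after round $t$, and set

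$$\Phi_t=\sum_jW_{t,j}+H(\Sigma_t,\boldsymbol\theta_{t+1})\ge0,\qquad\Phi_0=1.$$

Fix a round $t$ and write $w=\langle\boldsymbol\theta_t,\mathbf c_t\rangle$. Let $H,H^0,H^1$ be the reserves of $\Sigma_{t-1},\Sigma^0,\Sigma^1$, all evaluated at $\boldsymbol\theta_t$. The map $H(\Sigma,\cdot)$ is $\Gamma$-Lipschitz in the $\ell_2$ norm, hence also in the $\ell_1$ norm. Lemma B.1(a) thus gives

$$\Phi_t-\Phi_{t-1}\le(e_t-\alpha)w+H^{e_t}-H.\tag{4}$$

We claim that for some $p_t\in[\alpha-\delta,\alpha+\delta]$,

$$\Phi_t-\Phi_{t-1}\le(e_t-p_t)\tau_t+\delta.\tag{5}$$

On a forced round, $e_t=0$ and $\tau_t=1$. Lemma B.2(a) bounds the right side of (4) by $-\alpha$, so $p_t=\alpha$ works.

On a free round, take $p_t=\alpha-\delta\operatorname{sign}(w)$. Since $\tau_t=w+H^1-H^0$, the right side of (4) equals

$$(e_t-p_t)\tau_t-\delta|w|+\big[p_tH^1+(1-p_t)H^0-H\big].$$

The bracket is at most $\delta(1+|w|)$ by Lemma B.2(b). This proves (5).

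**Coverage.** By (1) and (5), each increment of $\Phi$ is at most $1-p_t+\delta\le1$. Therefore $W_{T,j}\le T+1$, and Lemma B.1(b) gives part (b).

**Quantile loss.** Since $|e_t-\alpha|\ge\alpha$, we have $|e_t-p_t|\ge(1-\varepsilon)|e_t-\alpha|$. Using (5) and $S_t\le1$,

$$(1-\varepsilon)\,l(\tau_t,S_t)\le(e_t-p_t)(S_t-\tau_t)\le(e_t-\alpha)S_t+2\delta-(\Phi_t-\Phi_{t-1}).$$

The definition of $l$ as a maximum gives

$$(e_t-\alpha)S_t\le l(\langle\mathbf u,\mathbf c_t\rangle,S_t)+(e_t-\alpha)\langle\mathbf u,\mathbf c_t\rangle.$$

Sum over $t$, use $\Phi_0-\Phi_T\le1$, and bound $\langle\mathbf u,\mathbf E_T\rangle$ by part (b). ∎

### A.4 Proof of Theorem 4.2

**Upper bound.** POOL is valid by Theorem 4.1(b), so $L^*\le L_\varepsilon$. Since $\ln(1/\alpha)\ge\ln2$,

$$\ln a=\ln(1/\alpha)-\ln(1+2\varepsilon)\ge(1-3\varepsilon)\ln(1/\alpha).$$

With the default $\varepsilon$, this gives

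$$L^*\le k+\frac{k\left(\frac12\ln k+2\ln(1+\ln k)+\ln160\right)}{(1-3\varepsilon)\ln(1/\alpha)},$$

which is the required upper estimate. If instead $\varepsilon=1/4$ and $\alpha<\frac23(160\sqrt k)^{-k}$, then $a>(160\sqrt k)^k$. So $L_\varepsilon<k+1$ and $L^*\le k$.

**Lower bound.** We use the chains defined in Appendix B.4. Write $\mathbf 1_i$ for the standard basis vectors. The vectors $\mathbf 1_1,\mathbf 1_1+\mathbf 1_2,\dots,\mathbf 1_1+\mathbf 1_k$ are linearly independent, so they form a chain. Lemma B.4 gives $L^*\ge k$.

For large $k$, choose a power of two $b\in[k/\ln k,\,2k/\ln k)$ and let $q=\lfloor(k-1)/b\rfloor$. Then $qb\ge k-b$ and $q\le\ln k$. Take the chain of Lemma B.5, prepend a coordinate equal to 1, and pad with zeros. Lemma B.4 gives

$$L^*\ge(k-2b-q)+\frac{k-b}2\log_{1/\alpha}\frac k{16\ln k}.$$

The two terms match $k$ and $\frac k2\log_{1/\alpha}k$ up to a relative error $O(\ln\ln k/\ln k)$ that does not depend on $\alpha$. ∎

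### A.5 Proof of Corollary 4.3

Run POGO with the bonus through time $T_0=\lceil k^{k/2}\rceil$, and then start POOL. After $T_0$, give radius 1 to the first sample of each group, and hide these at most $k$ rounds from POOL. No run crosses the switch, and hidden covers can only shorten runs. Since $k(T_0+1)\le(160\sqrt k)^k$, runs in the first phase are also at most $L_\varepsilon$.

The error $|E_{T,j}|$ is at most the sum of the errors of the two phases, plus $\alpha k$ if $T>T_0$. In that case $k=O(\ln T)$, so both $k$ and $U_T$ are $O(U')$. Apply Proposition 3.2(a) and Theorem 4.1(b). ∎

## B Useful Lemmas and Inequalities

### B.1 The wealth processes

**Lemma B.1.** *The bettors (3) satisfy the following.*

*(a) $W_{t,j}-W_{t-1,j}\le(e_t-\alpha)c_{t,j}\theta_{t,j}-\Gamma|\theta_{t+1,j}-\theta_{t,j}|$.*

*(b) If $W_{T,j}\le T+1$, then $|E_{T,j}|\le U_T+\sqrt{2\alpha T_jU_T}$.*

*Proof.* (a) Put $z=(e_t-\alpha)c_{t,j}$ and $v=\eta z-K\eta^2|z|$. Then $W_{t,j}(\eta)=e^vW_{t-1,j}(\eta)$ and $|v|\le2|\eta z|\le1$. Using $e^v-1\le v+v^2$ and $|e^v-1|\le2|v|\le4|\eta z|$, we get

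$$e^v-1\le\eta z-4\Gamma\eta^2|z|\le\eta z-\Gamma|\eta|\,|e^v-1|.$$

Multiply by $W_{t-1,j}(\eta)/k$, average over $\eta$, and apply the triangle inequality.

(b) Write $E=E_{T,j}$ and $Q=Q_{T,j}$. We may assume $|E|\ge1$. We have $|E|\le Q\le T$ and $Q\le2\alpha T_j+|E|$. The point $\eta^*=E/(2KQ)$ lies in the support of $\eta$. The interval between $\eta^*/2$ and $\eta^*$ has probability $|E|/(4Q)\ge1/(4T)$. On that interval, $\eta E-K\eta^2Q\ge3E^2/(16KQ)$. Therefore

$$\frac{3E^2}{16KQ}\le\ln(4kT(T+1)).$$

It follows that $E^2\le U_T(2\alpha T_j+|E|)$. Solving this quadratic inequality gives the claim. ∎

### B.2 The reserve pays for forced covers

**Lemma B.2.** *Fix a state, a membership vector $\mathbf c$ and $\boldsymbol\theta\in\mathbb R^k$. Put $w=\langle\boldsymbol\theta,\mathbf c\rangle$, and let $H,H^0,H^1$ be the reserves of $\Sigma,\Sigma^0,\Sigma^1$ at $\boldsymbol\theta$.*

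*(a) If the round is forced, then $H^0\le H-\alpha(1+|w|)$.*

*(b) If the round is free, then all balances in $\Sigma^1$ are positive, and for every $p\in[0,\alpha+\delta]$,*

$$pH^1+(1-p)H^0\le H+\delta(1+|w|).$$

*Proof.* Write $N_j=N(V_j,\boldsymbol\theta)$, and use superscripts for the two successor states. Groups in $I\cup O$ contribute nothing to $H^0$.

(a) A cover lowers no balance, so the terms of absent groups do not increase. For $j\in I$ we have $\mathbf 0\ne\mathbf c\in V_j$ and $\|\mathbf c\|_2\le\sqrt k$, so $N_j\ge1+|w|$. Now use $\sum_{j\in I}f_j\ge1$.

(b) On a free round, $f_j=\mu_j$ for all $j\in I$. Hence every pool satisfies

$$\sigma_P:=\sum_{j\in I\cap P}x_j/y_P<\delta.$$

A cover multiplies $y_P$ by $1+\sigma_P$. A miss multiplies it by

$$\omega_P=1-(a-1)\sigma_P\ge1-a\delta=a(\alpha+\delta).$$

In particular, $\omega_P>0$ and $\omega_P\ge ap$. We consider each group $j$, with $P=P(j)$.

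**Case 1: $j$ is absent.** Its subspace and mass are unchanged, and

$$\frac{p\mu_j^1+(1-p)\mu_j^0}{\mu_j}=\frac p{\omega_P}+\frac{1-p}{1+\sigma_P}=\frac{1+\sigma_P\,ap/\omega_P}{1+\sigma_P}\le1.$$

Since $\min\{1,\cdot\}$ is concave and nondecreasing, $pf_j^1+(1-p)f_j^0\le f_j$.

**Case 2: $j\in I$.** A miss leaves its subspace unchanged, and $pf_j^1\le ap\mu_j/\omega_P\le f_j$.

**Case 3: $j\in O$.** Let $\Pi$ and $\Pi'$ project onto $V_j$ and $V_j+\mathbb R\mathbf c$. Put $d=\rho_j\sqrt k$ and $\mathbf n=(\mathbf c-\Pi\mathbf c)/d$. In Euclidean norms,

$$\|\Pi'\boldsymbol\theta\|^2=\|\Pi\boldsymbol\theta\|^2+\langle\boldsymbol\theta,\mathbf n\rangle^2,\qquad|\langle\boldsymbol\theta,\mathbf n\rangle|\le\frac{\|\Pi\mathbf c\|\,\|\Pi\boldsymbol\theta\|+|w|}d.$$

The triangle inequality in $\mathbb R^2$ and the identity $d^2+\|\Pi\mathbf c\|^2=\|\mathbf c\|^2$ give

$$\|\Pi'\boldsymbol\theta\|\le\frac{\|\mathbf c\|\,\|\Pi\boldsymbol\theta\|+|w|}d.$$

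Hence $N_j^1\le(N_j+1+|w|)/\rho_j$. After a miss, the pool of $j$ has balance $\max\{\omega_Py_P,\bar x/4\}$. Therefore

$$pf_j^1N_j^1\le\nu_j\,(N_j+1+|w|),\qquad\nu_j=\frac{p\,x_j}{M\delta\max\{\omega_Py_P,\bar x/4\}}.$$

The first entry of the maximum gives $\nu_j\le\mu_j$, because $p\le\omega_P$. The second gives $\nu_j\le\varepsilon x_j/\bar x\le1$, because $4p\le5\alpha$ and $M\delta=5\alpha/\varepsilon$. Thus $\nu_j\le f_j$, and

$$pf_j^1N_j^1\le f_jN_j+\varepsilon\,\frac{x_j}{\bar x}\,(1+|w|).$$

Summing the contributions of all groups and multiplying by $\alpha$ proves (b). ∎

### B.3 The masses stay bounded

**Lemma B.3.** *In every state reached by POOL, $x_j\le2^k$ for all $j$.*

*Proof.* Define the *value* of a pool as its balance plus the masses of its members. Put $B_s=2^{k+1}(1-2^{-s})$. We show by induction on time that any $s$ pools have total value at most $B_s$. The case $s=1$ proves the lemma.

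There are at most $k$ pools, and $B_s-B_{s-1}\ge2$ for $1\le s\le k$. A fresh group's pool has value 2, so the claim holds initially. A cover increases the value of no existing pool and creates only pools of value 2. It therefore preserves the claim.

Now consider a miss. Withdrawals leave values unchanged. Each $j\in O$ lowers the value of its old pool by at least $(1-1/M)x_j$, whether or not it moves. The old pools thus lose at least $z=(1-1/M)\bar x$ in total, and none gains. Since $M\ge6$, the new pool has value at most $\bar x/4+\bar x/M\le z/2$.

Only collections containing the new pool need checking. Take such a collection of size $s$, and let $u$ be the updated total value of its $s-1$ old pools. The induction hypothesis gives $u\le B_{s-1}$. Applied to all the old pools together, it also gives $u+z\le2^{k+1}$. The value of the collection is therefore at most

$$u+\frac z2=\frac{u+(u+z)}2\le\frac{B_{s-1}+2^{k+1}}2=B_s.\qquad∎$$

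### B.4 Chains force long runs

Call a list of vectors $\mathbf u_1,\dots,\mathbf u_L$ a *chain* if some linear functional $\phi$, its *witness*, satisfies $\phi(\mathbf u_1)>0$ and $\phi(\mathbf u_i)<\alpha\,\phi(\mathbf u_{i+1})$ for $i<L$.

Suppose two chains have witnesses $\phi$ and $\phi'$, and $\phi'$ vanishes on the first chain. Then their concatenation is a chain, with witness $\phi'+\gamma\phi$ for small $\gamma>0$. By induction, every linearly independent list is a chain.

**Lemma B.4.** *Suppose the permitted membership vectors include a chain of length $L$ whose first coordinates all equal 1. Then no deterministic algorithm both satisfies (OCP-0) and keeps the runs of group 1 below $L$ on every stream.*

*Proof.* Suppose the runs of group 1 stay below $L$. Put $w_0=0$, $w_i=\phi(\mathbf u_i)$, and

$$\gamma=\min_{0\le r<L}(\alpha w_{r+1}-w_r)>0.$$

Use the scores $S_t=1/2$, and present $\mathbf c_t=\mathbf u_{r+1}$ whenever $r_{t-1,1}=r$. On that round, the quantity $w_{r_{t,1}}-\phi(\mathbf E_t)$ increases by

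$$e_tw_{r+1}-w_r-(e_t-\alpha)w_{r+1}=\alpha w_{r+1}-w_r\ge\gamma,$$

whatever the value of $e_t$. Hence $-\phi(\mathbf E_T)\ge\gamma T-w_L$ for all $T$, which contradicts (OCP-0). ∎

### B.5 Long chains of binary vectors

**Lemma B.5.** *Let $b=2^m$, where $m,q\ge1$ are integers. Then $\{0,1\}^{qb}$ contains a chain of length at least*

$$(b-1)(q-1)+\frac{qb}2\log_{1/\alpha}\frac b{16}.$$

*Proof.* **Step 1: integer boxes.** For an integer $R\ge1$, we show that $\{-R,\dots,R\}^q$ contains a chain of length at least $q-1+\log_{1/\alpha}(R^q/2)$.

Let $\phi(\mathbf v)=\sum_iR^{i-1}v_i$. The $q-1$ vectors $R\mathbf 1_i-\mathbf 1_{i+1}$ are linearly independent, so they form a chain, and $\phi$ vanishes on them. Every integer in $[1,R^q]$ is a value of $\phi$ on the box: use base-$R$ digits, or $R\mathbf 1_q$ for the value $R^q$.

Define $n_0=1$ and $n_{s+1}=\lfloor n_s/\alpha\rfloor+1$. Then $n_s<\alpha n_{s+1}$ and $n_s\le\sum_{i=0}^s\alpha^{-i}\le2\alpha^{-s}$. At least $\log_{1/\alpha}(R^q/2)$ of these integers therefore lie in $[1,R^q]$. Append one preimage under $\phi$ of each of them to the first chain.

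**Step 2: embedding the boxes in the cube.** View $\mathbf u\in\mathbb R^{qb}$ as $q$ functions $u^{(1)},\dots,u^{(q)}$ on $\{\pm1\}^m$. For nonempty $A\subseteq[m]$, put $R_A=2^{|A|-1}$ and define a linear map $F_A:\mathbb R^{qb}\to\mathbb R^q$ by

$$(F_A\mathbf u)_i=2^{|A|-m}\sum_{\mathbf z\in\{\pm1\}^m}u^{(i)}(\mathbf z)\prod_{h\in A}z_h.$$

Given $\mathbf v\in\{-R_A,\dots,R_A\}^q$, choose for each $i$ a set of $|v_i|$ patterns in $\{\pm1\}^A$ whose product is the sign of $v_i$. This is possible because there are $R_A$ patterns of each sign. Let $u^{(i)}(\mathbf z)$ indicate that the restriction of $\mathbf z$ to $A$ is a chosen pattern. Then $\mathbf u$ is binary and $F_A\mathbf u=\mathbf v$. Moreover, $F_B\mathbf u=\mathbf 0$ whenever $B\not\subseteq A$, by summing over a coordinate in $B\setminus A$.

For each $A$, lift the chain of Step 1 with $R=R_A$ in this way, and compose its witness with $F_A$. Order the sets $A$ by nondecreasing size. Each witness then vanishes on all earlier chains, so the chains concatenate. Their total length is at least

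$$\sum_{A\ne\emptyset}\Big[q-1+q(|A|-2)\log_{1/\alpha}2\Big]\ge(b-1)(q-1)+qb\Big(\frac m2-2\Big)\log_{1/\alpha}2,$$

where we used $\sum_A|A|=bm/2$. The right side is the stated bound. ∎
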